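# Locating the Best Feasible Arm without Gaps under a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The error exponent of linear best feasible arm identification (Bian and Tan, 2025) is built from gaps, and it can vanish as the test set becomes dense. We ask what budget locates the best feasible arm to within distance $s$ when the test set is arbitrary and the parameters are drawn from a Gaussian prior.

For bounded features with an intercept, a static design followed by one posterior draw has mean *squared* error $O((w+1)/\sqrt n)$. Here $w$ is the Gaussian width of the test set and $n$ is the smallest eigenvalue of the design matrix. Without the constraint, the same bound holds for the *unsquared* error. This difference is unavoidable. With coordinate measurements in $\mathbb R^d$, the optimal budget over test sets of width at most $\sqrt k$ is $\Theta(dk/s^4)$ for small $s$ and $\log(1/s)\le k<d$, whereas $O(dk/s^2)$ suffices without the constraint.

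The upper bound rests on an exact conservation law for the jumps that the best feasible arm makes as the threshold rises.

## 1 Introduction

A dosing schedule must respect a toxicity limit, and a product configuration must respect a price cap. In such problems both the benefit and the constrained quantity are learned from noisy trials, and the list of candidates may be enormous.

Bian and Tan (2025) model this as a linear bandit. A test arm $z$ has mean reward $\langle\theta^{\rm r},z\rangle$ and mean cost $\langle\theta^{\rm c},z\rangle$. After $T$ pulls of training arms, the learner must name the most rewarding test arm $z^*$ of cost at most $\tau$. They characterize the best exponent $\Gamma$ with which the posterior probability of a wrong answer can decay.

### 1.1 From Identification to Localization

One of the terms whose minimum defines $\Gamma$ is proportional to the squared slack $(\tau-\langle\theta^{\rm c},z^*\rangle)^2$. If the test set fills up a convex body and the constraint binds, the slack tends to zero, and so does $\Gamma$. One can still hope to come close to $z^*$.

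> *What budget locates $z^*$ to within distance $s$ in an arbitrary test set, when the parameters are drawn from the Gaussian prior that defines the posterior?*

The test set need not be convex, so a slight error in the cost can admit a distant arm. Moreover, arbitrarily many arms can lie near the threshold.

### 1.2 Related Work

**Constrained Best Arm Identification.** The guarantees of Katz-Samuels and Scott (2019), Camilleri et al. (2022), Faizal and Nair (2022) and Bian and Tan (2025) depend on gaps or tolerate small errors in reward and cost. A nearly optimal and nearly feasible arm can be far from $z^*$.

**Bayesian Fixed-Budget Identification.** Nguyen et al. (2025) prove $O(T^{-1/2})$ error bounds for static designs in unconstrained linear bandits. Their bounds are sums over all pairs of arms.

**Smoothed Analysis.** Beier and Vöcking (2006) and Röglin and Vöcking (2007) show that reward and feasibility gaps of randomly perturbed integer programs are rarely small. For subsets of $\{0,\dots,k\}^m$, Beier et al. (2023) bound the expected number of bicriteria Pareto optima by $O(m^2k^2\log k)$ under quasiconcave densities, and give an $\Omega(m^2k^2)$ example. These arguments condition on all coefficients but one and rely on integer coordinates.

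**Convex and Gaussian Geometry.** Gradients of convex functions are $1/2$-Hölder stable (Chazal et al., 2007; Delalande and Mérigot, 2023). The inequality in Lemma 5.1 is a Gaussian relative of these results, and its equality case is akin to Mamikon's formula for the area swept by tangent segments. Ota (2026) studies near-maximizers of Gaussian processes through a rotation identity with a correction for jumps, which is close in spirit to Lemma 5.2. We also use Tsirelson's (1985) formula for intrinsic volumes and the Maurey–Pisier rotation (Pisier, 1986).

### 1.3 Main Contributions

1. We bound the mean squared localization error for every test set, threshold and budget. The bound involves no gap, no separation between arms and no count of arms (Theorem 4.4).
2. We show that no adaptive algorithm improves the resulting $s^{-4}$ budget (Theorem 4.1). We also show that the factor $w$ is asymptotically necessary for *every* test set with $w\ge3$ (Theorem 4.3).
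3. We prove a conservation law for the path $\tau\mapsto z^*(\tau)$ (Theorem 4.2). It bounds the number of Pareto optima of any finite set from both sides. For Gaussian perturbations it removes the factor $\log k$ from the bound of Beier et al. (2023).

## 2 Problem Setup

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be finite training and test sets. Pulling $X_t\in\mathcal X$ reveals $\langle\theta^{\rm r},X_t\rangle$ and $\langle\theta^{\rm c},X_t\rangle$, corrupted by independent Gaussian noises of variances $\sigma^2$ and $\gamma^2$.

Write $\mu^{\rm c}(z)=\langle\theta^{\rm c},z\rangle$ and $\mathcal F_\tau=\{z\in\mathcal Z:\mu^{\rm c}(z)\le\tau\}$. Let $z^*=z^*(\tau)$ be the most rewarding arm in $\mathcal F_\tau$, with $z^*=0$ if $\mathcal F_\tau$ is empty.

**Assumption 2.1.** The vectors $\theta^{\rm r}$ and $\theta^{\rm c}$ are independent and $\mathcal N(0,I_d)$.

**Assumption 2.2.** The set $\mathcal X$ spans $\mathbb R^d$. Every test arm has the form $z=(1,y)$ with $\|y\|\le1$.

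Ties have probability zero, and any two possible answers are at distance at most $2$. Expectations include the prior. Let $R_T^*(\tau)$ be the infimum of $\mathbb E\|\hat z-z^*(\tau)\|^2$ over adaptive algorithms with budget $T$ and output $\hat z\in\mathbb R^d$.

**Notations.** For a nonempty finite set $K$, let $M_K(g)=\max_{z\in K}\langle g,z\rangle$ and let $a_K(g)=\nabla M_K(g)$ be the maximizer. Put $a_\emptyset=0$. With $g\sim\mathcal N(0,I_d)$, define
$$w=\mathbb E M_{\mathcal Z}(g),\qquad Q(K)=\mathbb E\big[M_K(g)^2-\|a_K(g)\|^2\big],\qquad Q(\emptyset)=0 .$$
Under Assumption 2.2, $w\le\min\{\sqrt d,\sqrt{2\log|\mathcal Z|}\}$. By Lemma E.1, $Q$ is nonnegative, monotone and translation invariant.

As $\tau$ increases, $z^*(\tau)$ runs through the Pareto optimal arms $z_{(1)},\dots,z_{(N)}$. The jump $\Delta_i=z_{(i)}-z_{(i-1)}$ occurs at $\tau=\mu^{\rm c}(z_{(i)})$. For an interval $I$, put
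$$\nu(I)=\mathbb E\sum_{i=2}^N\|\Delta_i\|^2\,\mathbf 1\{\mu^{\rm c}(z_{(i)})\in I\}.$$
Finally, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $x_\pm=\max\{\pm x,0\}$.

## 3 Static Design with Posterior Sampling (SDPS)

**Algorithm 1 (SDPS).**

1. Fix $X_1,\dots,X_T\in\mathcal X$ such that $V=\sum_tX_tX_t^\top$ has smallest eigenvalue $n>0$.
2. Pull these arms.
3. Draw one parameter pair from the posterior.
4. Output the best feasible arm $\hat z$ of that pair, or $0$ if it has none.

**Design.** For coordinate measurements $\mathcal X=\{e_1,\dots,e_d\}$, round-robin sampling gives $n=\lfloor T/d\rfloor$. The design uses neither $\tau$ nor $\mathcal Z$, so one experiment serves all thresholds and test sets.

**Recommendation.** The last two steps follow the posterior-draw recommendation of Bian and Tan (2025). The algorithm is standard, and our contribution is its analysis.

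## 4 Theoretical Guarantees

### 4.1 Lower Bound

**Theorem 4.1.** There are absolute constants $c,s_0>0$ with the following property. Let $0<s\le s_0$, let $d>k\ge\log(1/s)$ be integers, and let $\mathcal X=\{e_1,\dots,e_d\}$. There are a test set with $w\le\sqrt k$ and a threshold for which every algorithm with $T\le c\gamma^2dk/s^4$ satisfies
$$\mathbb P\big(\|\hat z-z^*\|\ge s/2\big)\ge 2/5 .$$
This holds even if $\theta^{\rm r}$ is revealed. For any other training set in the unit ball, it holds when $T\le c\gamma^2k/s^4$.

The difficulty comes from the jumps of $z^*(\tau)$. The next theorem shows that their total squared length is nearly determined by the test set alone. It does not need Assumption 2.2.

**Theorem 4.2 (Conservation law).** Let $\mathcal Z$ be any finite set with diameter $D>0$ and minimum distance $s$. Fix arbitrary distinct costs for its points, and let $\theta^{\rm r}\sim\mathcal N(0,I_d)$. Then
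$$\mathbb E\sum_{i=2}^N\Big(\|\Delta_i\|^2-\langle\theta^{\rm r},\Delta_i\rangle^2\Big)=Q(\mathcal Z)=\frac{V_2(\operatorname{conv}\mathcal Z)}{\pi},$$
where $V_2$ is the second intrinsic volume. Consequently,
$$w^2-D^2\le\mathbb E\sum_{i=2}^N\|\Delta_i\|^2\le2w^2+D^2,\qquad \frac{w^2}{D^2}\le\mathbb EN\le1+\frac{2w^2+D^2}{s^2}.$$

The right side of the identity depends neither on the costs nor on the arms inside the convex hull. This gives a lower bound for each individual test set.

**Theorem 4.3.** Let $\ell=\min_{z\in\mathcal Z}\max\{\langle z,v\rangle:\max_{x\in\mathcal X}|\langle x,v\rangle|\le1\}$. For every test set with $w\ge3$,
$$\liminf_{T\to\infty}\ \frac{\sqrt T}{4w}\int_{-2w}^{2w}R_T^*(\tau)\,d\tau\ \ge\ \frac{\gamma\ell w}{48}.$$

### 4.2 Upper Bound

**Theorem 4.4.** Under Assumptions 2.1 and 2.2, for every $\tau\in\mathbb R$, SDPS satisfies
$$\mathbb E\|\hat z-z^*\|^2\le\frac{400\,(w+1)(\sigma+\gamma)}{\sqrt n}.$$
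Without the constraint, it satisfies $\mathbb E\|\hat z-z^*\|\le 2w\sigma/\sqrt n$.

Take $\sigma=\gamma=1$, coordinate measurements, and $s,k,d$ as in Theorem 4.1. Require $\mathbb P(\|\hat z-z^*\|\ge s/2)\le1/3$ for all thresholds and all test sets of width at most $\sqrt k$. By Theorems 4.1 and 4.4 and Markov's inequality, the least sufficient budget is
$$\Theta(dk/s^4)\ \text{ with the constraint},\qquad O(dk/s^2)\ \text{ without it}.$$

## 5 Proof Outline of Theorem 4.4

We deduce the theorem from four lemmas, which are proved in Appendix D.

**Lemma 5.1.** For nonempty finite sets $K\subset L$ and a standard Gaussian argument,
$$\mathbb E\|a_L-a_K\|^2\le\mathbb E(M_L-M_K)^2+Q(L)-Q(K),$$
with equality if $L\setminus K$ is a single point.

Thus $Q$ is a potential that pays for the motion of the maximizer. Inserting the arms in order of cost and using the equality case gives
$$\mathbb EQ(\mathcal F_t)-\mathbb EQ(\mathcal F_{t'})\le\nu((t',t])\qquad(t'<t).\tag{1}$$

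**Lemma 5.2.** For every interval $I$, $\nu(I)\le(2w+2)|I|$.

This lemma shows that the jumps cannot concentrate near one threshold. Its proof exchanges the roles of reward and cost.

**Lemma 5.3.** Let $g,\xi$ be independent $\mathcal N(0,I_d)$ vectors and let $K\subset\mathcal Z$. For $\alpha\ge0$,
$$\mathbb E\|a_K(g)-a_K(g\cos\alpha+\xi\sin\alpha)\|\le\alpha w.$$

Errors in the reward therefore move the answer by a first-order amount.

**Lemma 5.4.** Let $0<\alpha<\pi/2$ and let $\xi\sim\mathcal N(0,I_d)$ be independent of the parameters. Let $S$ and $S'$ be the feasible sets at threshold $\tau$ for $\theta^{\rm c}$ and for $\theta^{\rm c}\cos\alpha+\xi\sin\alpha$. Then
$$\mathbb E\|a_S(\theta^{\rm r})-a_{S'}(\theta^{\rm r})\|^2\le96(w+1)\tan\alpha .$$

This is the main step. Controlling the cost errors of all arms at once would lose another factor $w$. We avoid this loss because $Q$ is an expected area, and membership in a planar convex hull is certified by three arms.

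**Proof of Theorem 4.4.** Let $\tan\alpha=\gamma/\sqrt n$. Multiply the least squares estimate of $\theta^{\rm c}$ by $\cos\alpha$, and add independent Gaussian noise of covariance $\sin^2\alpha\,(I-nV^{-1})\succeq0$. The result is $\theta^{\rm c}\cos\alpha+\xi\sin\alpha$, with $\xi$ standard Gaussian and independent of the parameters. Do the same for the reward, with $\sigma$ in place of $\gamma$.

Let $\check z$ be the best feasible arm of the resulting pair. Change the cost first and the reward second. Since distances are at most $2$, Lemmas 5.3 and 5.4 give
$$\mathbb E\|\check z-z^*\|^2\le 192(w+1)\frac{\gamma}{\sqrt n}+4w\frac{\sigma}{\sqrt n}.$$
Without the constraint, Lemma 5.3 gives $\mathbb E\|\check z-z^*\|\le w\sigma/\sqrt n$.

Given the data and the added noise, $\check z$ is fixed, while $\hat z$ and $z^*$ are i.i.d. Hence $\mathbb E\|\hat z-z^*\|^p\le2\,\mathbb E\|\check z-z^*\|^p$ for $p=1,2$, which proves both claims. ∎

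## 6 Worked Instances

The following examples are analytical. No simulations were run.

### 6.1 Unstructured Arms

For $m$ orthonormal arms, $N$ is the number of records in an i.i.d. sequence, so $\mathbb EN=\sum_{j\le m}1/j$. Theorem 4.2 gives $w^2/2\le\mathbb EN\le w^2+2$. Since $w^2\sim2\log m$, the lower bound is asymptotically exact.

### 6.2 Combinatorial Arms

Let $\mathcal Z$ be any subset of $\{1\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$ with $w\ge3$. Take coordinate measurements and $\sigma=\gamma=1$, so that $\ell\ge\sqrt d$. Then Theorems 4.3 and 4.4 match. For *every* such set and all large $T$, the optimal risk averaged over $|\tau|\le2w$ is $\Theta(w\sqrt{d/T})$, with absolute constants.

### 6.3 Integer Programs

Let $\mathcal Z\subset\{0,\dots,k\}^m$ have arbitrary costs, and let the profits be independent $\mathcal N(\mu_j,\varsigma^2)$ with $|\mu_j|\le1$. Appendix B shows that $\mathbb EN=O(m^2k^2(1+1/\varsigma))$, with no factor $\log k$.

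### 6.4 Infinite Test Sets and Several Constraints

Theorem 4.4 extends to compact test sets. Take increasing finite subsets with dense union. Almost surely the maximizer is unique. The optimal value is monotone in the threshold, so the random intercept makes it almost surely continuous at $\tau$. The finite maximizers therefore converge to the true one, both for the parameters and for the posterior draw, and bounded convergence applies.

With $m$ independent constraints of noise level $\gamma$, change one parameter at a time and apply Lemma 5.4 to the arms that satisfy the other constraints. The bound grows by a factor $O(m^2)$. Thus further constraints do not raise the exponent $4$.

## 7 Conclusion and Future Work

Under a Gaussian prior, the best feasible arm can be located with a budget that depends on the test set only through its width. One constraint raises the dependence on accuracy from $s^{-2}$ to $s^{-4}$.

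Theorem 4.4 uses a centered prior and an intercept, and we do not know whether the intercept can be dropped at a fixed threshold. The optimal budget for $w^2\ll\log(1/s)$ is also open. So is the amount that adaptivity saves in the factor $d$ when the training set is richer than a basis.

## References

- R. Beier, H. Röglin, C. Rösner and B. Vöcking. The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. *Math. Program.* 200:319–355, 2023.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- J. Bian and V. Y. F. Tan. Asymptotically optimal linear best feasible arm identification with fixed budget. *UAI*, 2025. arXiv:2506.02386.
- R. Camilleri et al. Active learning with safety constraints. *NeurIPS*, 2022.
- F. Chazal, D. Cohen-Steiner and Q. Mérigot. Stability of boundary measures. arXiv:0706.2153, 2007.
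- A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- F. Z. Faizal and J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.
- J. Katz-Samuels and C. Scott. Top feasible arm identification. *AISTATS*, 2019.
- N. Nguyen, I. Aouali, A. György and C. Vernade. Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. *AISTATS*, 2025.
- H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- H. Röglin and B. Vöcking. Smoothed analysis of integer programming. *Math. Program.*, 2007.
- B. S. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location, II. *Theory Probab. Appl.*, 1985.

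## A Proof of Theorem 4.1

A small $s_0$ forces $k$ to be large. We write $o(1)$ for quantities that vanish as $s_0\to0$, uniformly in $s$, $k$ and $d$.

**Construction.** Let $m=\lfloor(d-1)/k\rfloor$, so that $km\ge\max\{k,d-k\}\ge d/2$. Let $B:\mathbb R^k\to\mathbb R^d$ be an isometry that places $m$ copies of each coordinate, divided by $\sqrt m$, among coordinates $2,\dots,d$.

Draw $J=\lceil(4s)^{-k}\rceil$ independent uniform points $u_j$ on the unit sphere of $\mathbb R^k$. The candidate arms are $e_1+Bu_j$, and the threshold is $\tau=-\sqrt k/2$. Call the best feasible candidate the *winner*. Form $\mathcal Z$ by deleting every candidate at distance less than $s$ from another. Then $w\le\sqrt k$.

The winner among the points other than $u_j$ is independent of $u_j$. By a union bound over $j$ and Lemma E.2, the winner is deleted with probability at most $Js^{k-1}\le2(e/4)^k=o(1)$.

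**Reduction to a plane.** Put $\zeta=-B^\top\theta^{\rm c}$ and $\rho=B^\top\theta^{\rm r}$, and define
$$b_1=\frac{\zeta}{\|\zeta\|},\qquad b_2=\frac{\rho}{\|\rho\|},\qquad v=\frac{\operatorname{sign}(\rho)}{\sqrt k},\qquad t=\frac{\theta^{\rm c}_1-\tau}{\|\zeta\|}.$$
By the law of large numbers, with probability $1-o(1)$,
$$\|\zeta\|\le2\sqrt k,\quad t=\tfrac12+o(1),\quad\langle b_1,b_2\rangle=o(1),\quad\langle b_1,v\rangle=o(1),\quad\langle b_2,v\rangle=\sqrt{2/\pi}+o(1).$$
Fix such parameters. Let $p^*=\lambda_1b_1+\lambda_2b_2$ be the unit vector with $\langle b_1,p^*\rangle=t$ and $\lambda_2>0$. Then $\lambda_1=1/2+o(1)$ and $\lambda_2=\sqrt3/2+o(1)$.

For a unit vector $u$ with projection $p$ onto $\operatorname{span}(b_1,b_2)$, set $x_1=\langle b_1,p-p^*\rangle$ and $x_2=\langle b_2,p^*-p\rangle$. The winner minimizes $x_2$ subject to $x_1\ge0$. Moreover,
$$q:=1-\|p\|^2=2\lambda_2x_2-2\lambda_1x_1-\|p-p^*\|^2 .$$

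**The winner has a small slack.** Let $\delta=256s^2$. The region $0\le x_1\le\delta/4$, $\delta/2\le x_2\le\delta$ has area at least $\delta^2/8$, and $q\ge\delta/4$ on it. By Lemma E.2 its probability is at least $(\delta/4)^{k/2}=(8s)^k$. Hence the winner exists and has $x_2\le\delta$, except with probability $\exp(-2^k)$. In that case $q\ge0$ forces $0\le x_1\le2x_2\le2\delta$.

Condition on the winner's index, on its value $x_2\le\delta$, and on all other points. Its coordinate $x_1$ then has density proportional to $q_+^{(k-4)/2}$ on $[0,\infty)$. On $[0,2\delta]$ we have $q\le2\delta$ and $\partial q/\partial x_1\le-1/2$. The logarithmic derivative of the density is therefore at most $-(k-4)/(8\delta)$ on its support.

It follows that $x_1$ is stochastically dominated by an exponential variable of mean $10\delta/k$. With conditional probability at least $0.99$, the slack $\|\zeta\|x_1$ is at most $2000\delta/\sqrt k$.

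**An undetectable shift.** The winner $u$ satisfies $\|u-p^*\|^2=2\lambda_2x_2-2\lambda_1x_1\le2\delta$, so $\langle v,u\rangle\ge1/2$. Let $h=5000\delta/\sqrt k$. Replacing $\theta^{\rm c}$ by $\theta^{\rm c}+hBv$ raises the winner's cost by at least $h/2$, which makes it infeasible.

Thus, with probability at least $0.98$, the best feasible arms of $\mathcal Z$ before and after the shift are at distance at least $s$. Fix a realization of $\mathcal Z$ for which this has prior probability at least $0.98$.

Each coordinate of $hBv$ has size at most $h\sqrt{2/d}$. So the two laws of the data have Kullback–Leibler divergence at most $Th^2/(\gamma^2d)$. For a general training set in the unit ball, the bound is $Th^2/(2\gamma^2)$. If $c$ is small, Pinsker's inequality bounds their total variation distance by $0.1$. On the event above, the two conditional failure probabilities then sum to at least $0.9$.

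The shift depends only on $\theta^{\rm r}$ and has norm $h=o(1)$, so it changes the prior by $o(1)$ in total variation. Averaging gives $2\,\mathbb P(\|\hat z-z^*\|\ge s/2)\ge0.98\cdot0.9-o(1)\ge4/5$. ∎

## B Proof of Theorem 4.2

List the arms as $z_1,z_2,\dots$ by increasing cost, and put $K_j=\{z_1,\dots,z_j\}$. The nonzero differences $a_{K_j}-a_{K_{j-1}}$ are exactly the jumps $\Delta_i$. Sum the equality case of Lemma 5.1 over $j$. Since $Q(K_1)=0$, this and Lemma E.1 give the identity.

Translate so that $z_1=0$. Then $\|a_{\mathcal Z}\|\le D$, so Jensen's and Poincaré's inequalities give $w^2-D^2\le Q(\mathcal Z)\le w^2$. The reward increments are nonnegative and sum to $M_{\mathcal Z}$. Hence
$$0\le\mathbb E\sum_i\langle\theta^{\rm r},\Delta_i\rangle^2\le\mathbb EM_{\mathcal Z}^2\le w^2+D^2 .$$
This proves the bounds on the squared jumps. The bounds on $\mathbb EN$ follow from $s\le\|\Delta_i\|\le D$. ∎

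**Nonzero means.** Suppose the rewards are $\mu(z)+\langle g,z\rangle$, where $\max\mu-\min\mu\le R$. Let $a_j$ be the maximizer over $K_j$, and let $f_j\ge0$ be the increase of the maximum at step $j$. Almost everywhere, $\nabla f_j=a_j-a_{j-1}$, and this vanishes unless $a_j=z_j$. Integration by parts gives
$$\mathbb E\|a_j-a_{j-1}\|^2=\mathbb E\big[\|a_{j-1}\|^2-\|a_j\|^2\big]+2\,\mathbb E[\langle g,z_j\rangle f_j].$$
With $z_1=0$ we have $\sum_jf_j\le M_{\mathcal Z}(g)+R$, so
$$\mathbb E\sum_i\|\Delta_i\|^2\le2\,\mathbb E[M_{\mathcal Z}(M_{\mathcal Z}+R)]\le2(w^2+D^2+Rw).$$
In Section 6.3, break ties in cost arbitrarily, which cannot decrease $N$, and divide the profits by $\varsigma$. Then $s\ge1$, $\max\{w,D\}\le mk$ and $R\le mk/\varsigma$, which gives the stated bound.

## C Proof of Theorem 4.3

Both $\max_z\mu^{\rm c}(z)$ and $\max_z(-\mu^{\rm c}(z))$ have mean $w$ and variance at most $2$. By Chebyshev's inequality, the events $\mathcal F_{2w}\ne\mathcal Z$ and $\mathcal F_{-2w}\ne\emptyset$ each have probability at most $2/w^2$. Translating by $-e_1$ shows that $Q(\mathcal Z)\ge w^2-1$. Hence (1) gives
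$$\nu((-2w,2w])\ge(w^2-1)(1-4/w^2)\ge w^2/3.\tag{2}$$

For each arm $z$, choose $v_z$ with $\langle z,v_z\rangle=\ell$ and $\max_{x\in\mathcal X}|\langle x,v_z\rangle|\le1$. Let $\Lambda=\max_{z,z'}|\langle z',v_z\rangle|\ge\ell$ and $h=\gamma/\sqrt T$. Define the event
$$E_z=\big\{0<\mu^{\rm c}(z)-\tau\le h\ell,\ \text{ and }\ |\mu^{\rm c}(z')-\tau|>2\Lambda h\ \text{ for all }z'\ne z\big\}.$$
Pair each $\theta\in E_z$ with $\theta'=(\theta^{\rm r},\theta^{\rm c}-hv_z)$. Under both parameters, $z$ is the only arm with cost within $h\ell$ of $\tau$. It is infeasible under $\theta$ and feasible under $\theta'$. Hence the sets $E_z$ and their translates are pairwise disjoint.

The two answers differ by $D_z$, the jump of $z^*(\cdot)$ at $\mu^{\rm c}(z)$. The two data laws have divergence at most $1/2$, and so total variation distance at most $1/2$. The two conditional risks therefore sum to at least $\|D_z\|^2/4$. Writing $\varpi$ for the prior density, we obtain
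$$R_T^*(\tau)\ge\frac14\sum_z\mathbb E\Big[\mathbf 1_{E_z}\min\Big\{1,\frac{\varpi(\theta')}{\varpi(\theta)}\Big\}\|D_z\|^2\Big].$$

For almost every $\theta$ and all small $h$, we have $\theta\in E_z$ exactly when $\tau\in[\mu^{\rm c}(z)-h\ell,\mu^{\rm c}(z))$. Integrate over $\tau$, and apply Fatou's lemma and (2):
$$\liminf_{T\to\infty}\frac1h\int_{-2w}^{2w}R_T^*(\tau)\,d\tau\ge\frac{\ell}{4}\,\nu((-2w,2w])\ge\frac{\ell w^2}{12}.\qquad∎$$

## D Lemmas for the Proof of Theorem 4.4

For nonempty $K$, let $M_{K,\beta}(g)=\beta^{-1}\log\sum_{z\in K}e^{\beta\langle g,z\rangle}$. This function is smooth and convex. Its gradient lies in $\operatorname{conv}K$ and converges almost everywhere to $a_K$ as $\beta\to\infty$.

### D.1 Proof of Lemma 5.1

Let $f=M_L-M_K\ge0$, so that $\nabla f=a_L-a_K$. We have
$$\|\nabla f\|^2=\|a_K\|^2-\|a_L\|^2+2\langle a_L,\nabla f\rangle,\qquad 2fM_L=f^2+M_L^2-M_K^2 .$$
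It therefore suffices to show that $\mathbb E\langle a_L,\nabla f\rangle\le\mathbb E[fM_L]$. By integration by parts and convexity,
$$\mathbb E\langle\nabla M_{L,\beta},\nabla f\rangle=\mathbb E\big[f\,(\langle g,\nabla M_{L,\beta}\rangle-\operatorname{tr}\nabla^2M_{L,\beta})\big]\le\mathbb E[fM_L].$$
Letting $\beta\to\infty$ proves the inequality.

If $L=K\cup\{z\}$, then $f$ and $\nabla f$ vanish almost everywhere outside $\{a_L=z\}$. Hence
$$\mathbb E\langle a_L,\nabla f\rangle=\mathbb E\langle z,\nabla f\rangle=\mathbb E[f\langle g,z\rangle]=\mathbb E[fM_L].\qquad∎$$

### D.2 Proof of Lemma 5.2

Condition on $\theta^{\rm r}$, and list the arms as $(1,y_1),\dots,(1,y_m)$ by decreasing reward. Write $\theta^{\rm c}=(\theta_1^{\rm c},-g)$. Let $M_j=\max_{i\le j}\langle g,y_i\rangle$ and $a_j=\nabla M_j$.

The Pareto optimal arms are the records of the sequence $\langle g,y_j\rangle$. A record at $j\ge2$ corresponds to a jump of length $\|a_j-a_{j-1}\|$ at the threshold $\theta^{\rm c}_1-M_{j-1}$. Integrating out $\theta_1^{\rm c}$, the conditional density of $\nu$ at $\tau$ is
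$$\mathbb E\sum_{j\ge2}\psi_{j-1}\|a_j-a_{j-1}\|^2,\qquad\text{where }\psi_j=\varphi(\tau+M_j).$$

Let $F_j=\Phi(\tau+M_j)-\Phi(\tau+M_{j-1})\ge0$, so that $\nabla F_j=\psi_ja_j-\psi_{j-1}a_{j-1}$. Both vanish unless $j$ is a record, in which case $a_j=y_j$. Integration by parts in the direction $y_j$ gives $\mathbb E\langle a_j,\nabla F_j\rangle=\mathbb E[M_jF_j]$. Expanding the square gives
$$\psi_{j-1}\|a_j-a_{j-1}\|^2=2\langle a_j,\nabla F_j\rangle+\big(\psi_{j-1}\|a_{j-1}\|^2-\psi_j\|a_j\|^2\big)+(\psi_{j-1}-\psi_j)\|a_j\|^2 .$$

Sum the three terms over $j$ and take expectations.

- Since $\sum_jF_j\le1$, the first contributes at most $2\,\mathbb E(M_m)_+\le2w+2\,\mathbb E(M_1)_-\le2w+2\varphi(0)$.
- The second telescopes to at most $\varphi(0)$.
- The third contributes at most $\sum_j(\psi_{j-1}-\psi_j)_+\le\varphi(0)$, because $M_j$ is nondecreasing and $\varphi$ is unimodal.

The density is thus at most $2w+4\varphi(0)\le2w+2$. ∎

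### D.3 Proof of Lemma 5.3

Assume $K\ne\emptyset$ and let $g_u=g\cos u+\xi\sin u$. For each $u$, the vector $g_u$ and its derivative in $u$ are independent standard Gaussians. The Frobenius norm of a positive semidefinite matrix is at most its trace, so
$$\mathbb E\|\nabla M_{K,\beta}(g_\alpha)-\nabla M_{K,\beta}(g_0)\|\le\alpha\,\mathbb E\operatorname{tr}\nabla^2M_{K,\beta}=\alpha\,\mathbb E\langle g,\nabla M_{K,\beta}\rangle\le\alpha w .$$
Let $\beta\to\infty$. ∎

### D.4 Proof of Lemma 5.4

Put $\eta=\tan\alpha$. We may assume $\eta(w+1)\le1$, because the left side is at most $4$. If $\tau_->w+1/\eta$, Chebyshev's inequality shows that each of $S,S'$ is nonempty with probability at most $2\eta^2$, and the left side is at most $16\eta^2$. So we may also assume $\tau_-\le w+1/\eta$, which gives $\tau_-\eta^2/2\le\eta$.

The pair $(S,S')$ is exchangeable and independent of $\theta^{\rm r}$. Therefore
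$$\mathbb E\|a_S-a_{S'}\|^2\le4\,\mathbb E\|a_S-a_{S\cap S'}\|^2.\tag{3}$$

**Step 1: a potential.** Let $z_0$ be the cheapest arm under $\theta^{\rm c}$. For $K\subset\mathcal Z$, define
$$H(K)=Q(K)+\mathbb E_g\max_{z\in K}\langle g,z-z_0\rangle_+^2+4\cdot\mathbf 1\{z_0\in K\},$$
where an empty maximum is $0$. All three terms are monotone in $K$. We claim that
$$\mathbb E_g\|a_S-a_K\|^2\le H(S)-H(K)\qquad\text{for all }K\subset S.\tag{4}$$
This is trivial if $S=\emptyset$. Otherwise $z_0\in S$. If $z_0\notin K$, the right side is at least $4$. If $z_0\in K$, apply Lemma 5.1 together with
$$(M_S-M_K)^2\le(M_S-\langle g,z_0\rangle)^2-(M_K-\langle g,z_0\rangle)^2 .$$

**Step 2: the potential grows slowly with the threshold.** Translation invariance of $Q$ gives $H(\mathcal F_t)=2Q(\mathcal F_t)+b_t$, where
$$b_t=\big(4+\mathbb E_g\|a_{\mathcal F_t}-z_0\|^2\big)\mathbf 1\{\mathcal F_t\ne\emptyset\}\in[0,8].$$
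The variable $b_t$ depends on $t$ and $\theta_1^{\rm c}$ only through $t-\theta_1^{\rm c}$. Unit normals with means $t$ and $t'$ are within $\varphi(0)|t-t'|$ in total variation, so $\mathbb Eb_t$ is $4$-Lipschitz in $t$. By (1) and Lemma 5.2,
$$\mathbb EH(\mathcal F_t)-\mathbb EH(\mathcal F_{t'})\le8(w+1)(t-t')\qquad(t'\le t).\tag{5}$$

**Step 3: cost noise acts like a small shift of the threshold.** Let $\chi\ge0$ be an independent random variable with
$$\mathbb P(\chi>x)=\min\{1,\,3\Phi(-x/\sqrt2)\}\qquad(x\ge0).$$
Then $\mathbb E\chi\le3/\sqrt\pi<2$. Also, $\chi$ stochastically dominates the maximum of any three centered Gaussians of variance at most $2$. Put $U=\eta\chi+\tau_-\eta^2/2$, so that $U\ge0$ and $\mathbb EU\le3\eta$.

Condition on $\theta^{\rm c}$. By Lemma E.1 and the formula $x_+^2=\int_0^\infty2r\,\mathbf 1\{x\ge r\}\,dr$, the potential $H(K)$ is an integral of indicators of the following properties of $K$:
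$$p\in\operatorname{conv}(GK),\qquad\max_{z\in K}\langle g,z-z_0\rangle\ge r,\qquad z_0\in K.$$
The integrating measure is positive and does not involve $\xi$. Each property is inherited by supersets. Whenever it holds, it holds for a subset of at most three arms; for the first property this is Carathéodory's theorem.

Fix one such property that $S=\mathcal F_\tau$ has. Let $t_0\le\tau$ be the least $t$ for which $\mathcal F_t$ has it, and choose at most three witnesses in $\mathcal F_{t_0}$. This choice does not depend on $\xi$.

If $S\cap S'$ lacks the property, then some witness $z$ lies outside $S'$. Since $\sec\alpha\le1+\eta^2/2$, that witness satisfies
$$t_0+\eta\langle\xi,z\rangle>\tau\sec\alpha\ge\tau-\tau_-\eta^2/2 .$$
As $\|z\|^2\le2$, the probability that some witness does so is at most $\mathbb P(t_0>\tau-U)$. This is exactly the probability that $\mathcal F_{\tau-U}$ lacks the property.

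Integrate over the properties, average over $\theta^{\rm c}$, and apply (5):
$$\mathbb E[H(S)-H(S\cap S')]\le\mathbb E[H(\mathcal F_\tau)-H(\mathcal F_{\tau-U})]\le24(w+1)\eta .$$
Together with (3) and (4), this proves the lemma. ∎

## E Useful Lemmas

For Lipschitz $f$ and standard Gaussian $g$, we have used integration by parts, $\mathbb E\langle z,\nabla f\rangle=\mathbb E[\langle g,z\rangle f]$, along with its version for smooth vector fields. We have also used Poincaré's inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

**Lemma E.1.** If $G$ is a $2\times d$ standard Gaussian matrix, then
$$\pi Q(K)=\mathbb E\operatorname{area}(\operatorname{conv}(GK))=V_2(\operatorname{conv}K).$$

*Proof.* The second equality is Tsirelson's formula. For the first, a planar compact convex set with support function $h$ has area $\frac12\int_0^{2\pi}(h^2-h'^2)\,du$. If $G$ has rows $g$ and $\xi$, then $h(u)=M_K(g_u)$ and $h'(u)=\langle a_K(g_u),\dot g_u\rangle$, with $g_u$ as in Appendix D.3. Independence of $g_u$ and $\dot g_u$ gives $\mathbb E[h(u)^2-h'(u)^2]=Q(K)$ for every $u$. ∎

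**Lemma E.2 (Standard facts on the sphere).** Let $u$ be uniform on the unit sphere of $\mathbb R^k$, with $k>4$. Its projection onto a fixed plane has density $\frac{k-2}{2\pi}(1-\|p\|^2)_+^{(k-4)/2}$. For any fixed unit vector $u'$, $\mathbb P(\|u-u'\|<s)\le s^{k-1}$.

The second statement follows from monotonicity of surface area, since the convex hull of the cap lies in a ball of radius $s$.
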